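\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Sharp Bernstein--von Mises Theorem for Bayesian Randomization Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how little a randomization likelihood can be coarsened before its posterior ceases to be asymptotically Gaussian. For a $p$-dimensional parameter, the Bernstein--von Mises theorem of Huch, Feinberg, and Dempsey treats tolerances $\epsilon_n=n^{-\alpha}$ with $1/2<\alpha<(p+1)/(2p)$ and gives no rate. We consider sample-average statistics of continuous outcomes, a broad class of designs, and treatment effect models that may be stochastic or misspecified. Among all tolerances $\epsilon_n=o(n^{-1/2})$, the Gaussian approximation holds in total variation if and only if $\epsilon_n^p$ is of larger order than the probability of the observed assignment. This threshold is exponentially small. Below it the posterior reverts to the prior, and for uniform designs the transition is an explicit mixture of the two limits. Under independent or complete randomization we obtain the optimal rate $n^{-1/2}$ in every fixed dimension. We also show that some additional structure is necessary, because the earlier theorem fails as stated when $p\ge3$.
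\end{abstract}

\section{Introduction}

In a randomized experiment the analyst knows how treatments were assigned, and this knowledge can support inference without a model for the outcome distribution (Fisher, 1935). Leavitt (2023) brought this idea to Bayesian inference for a constant effect, using a Gaussian working likelihood for the difference in means. Huch, Feinberg, and Dempsey (2025), henceforth HFD, developed a general version called \emph{Bayesian randomization inference} (BRI). A treatment effect model with parameter $\theta\in\R^p$ imputes the missing potential outcomes, and the resulting randomization distribution of a statistic serves as the likelihood.

That distribution is often discrete, and HFD observe that the probability of reproducing the statistic exactly can be constant in $\theta$. They therefore coarsen the observation, in the spirit of Miller and Dunson (2019), and require a match only to within a tolerance $\epsilon_n$. Their main theorem asserts that the posterior is asymptotically Gaussian for $\epsilon_n=n^{-\alpha}$ with $1/2<\alpha<(p+1)/(2p)$. This window closes as $p$ grows. The theorem has no rate, and the likelihood approximation behind it has error $n^{-1/(2p+2)}$ at best. HFD point out this slow decay and anticipate an $n^{-1/2}$ bound for special models that need no coarsening. We know of no later result on this posterior.

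The closest related theorems concern approximate Bayesian computation. Li and Fearnhead (2018, Proposition 1) and Frazier et al.\ (2018, Theorem 2) obtain a Gaussian limit for every $\epsilon_n=o(n^{-1/2})$. They assume that the statistic has a nearly Gaussian density, or that it obeys a local limit theorem at all scales or on a lattice. These hypotheses fail for BRI with continuous outcomes. For every $\theta$, the randomization distribution has an atom at the observed statistic, because the observed assignment can be drawn again.

We show that this atom marks the exact limit of the Gaussian approximation. Write $P_n(a)$ for the probability of the observed assignment. First, we prove that the approximation holds if and only if $P_n(a)/\epsilon_n^p\pto0$. In a balanced completely randomized experiment, the condition reads $\epsilon_n\gg(\sqrt n\,2^{-n})^{1/p}$. Second, we obtain the rate $n^{-1/2}$ with coarsening, in every fixed dimension, from $\epsilon_n=n^{-3/4}$ down to the exponential order of the threshold. Third, we describe the transition from the Gaussian limit to the prior and find a separate threshold for the posterior mean. Our assumptions are more structured than those of HFD. Some such change is unavoidable, since we give a counterexample to their theorem as stated.

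The proof treats the likelihood as a weighted count of approximate solutions to a random subset-sum problem. Second-moment analysis of such counts is a classical tool in number partitioning (Karmarkar et al., 1986; Borgs et al., 2001), with multidimensional versions in Turner et al.\ (2020) and Becchetti et al.\ (2022). Here the count must be approximated as a function of $\theta$, and its conditional Gaussian shape itself depends on the data. We therefore apply the second-moment method only to the high frequencies of the coarsening window, and we treat the low frequencies conditionally on the data.

Section \ref{sec:framework} defines the posterior. Section \ref{sec:theory} states the results and gives examples, and Section \ref{sec:discussion} discusses their scope. Appendix \ref{app:proofs} contains the proofs.

\section{Basic Framework}\label{sec:framework}

\subsection{Problem Setup}

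Unit $i\in[n]=\{1,\dots,n\}$ carries $u_i=(x_i,y_{0i},y_{1i})$, consisting of optional covariates and two potential outcomes. The units are independent but need not be identically distributed. The assignment $a\in\{0,1\}^n$ is drawn independently of the units from a known design $P_n$, with propensities $\pi_i=\E a_i$. We observe $a$, the covariates, and $y_i=y_{a_ii}$. Nonrandom covariates, such as block labels, are absorbed into the index $i$ and may enter the design. We write $\F$ for the $\sigma$-field generated by $a$ and the units.

\subsection{The Statistic and the Treatment Effect Model}

The statistic is an average of known functions,
\begin{equation}\label{eq:stat}
s_n=\frac1n\sum_{i=1}^n\psi_i(x_i,a_i,y_i)\in\R^p .
\end{equation}
For $j\in\{0,1\}$, the model imputes $y_{1-j,i}$ by a measurable function $\tilde y_{1-j,i}(\theta)$ of $(\theta,x_i,y_{ji},e_i)$. The $e_i$ are independent auxiliary random variables, which deterministic models ignore. The model need not be correct. Switching unit $i$ away from treatment $j$ changes its term in \eqref{eq:stat} by
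\[
\xi_{ij}(\theta)=\psi_i\{x_i,1-j,\tilde y_{1-j,i}(\theta)\}-\psi_i(x_i,j,y_{ji}).
\]
The unidirectional models of HFD, which impute only treated outcomes, are included by taking $\psi_i(x,0,y)$ free of $y$.

\subsection{Model Structure}

Draw $\tilde a\sim P_n$ independently of everything else, and let $D=\{i:\tilde a_i\ne a_i\}$. The replicated statistic and the coarsened likelihood are
\[
\tilde s_n(\theta)=s_n+\frac1n\sum_{i\in D}\xi_{ia_i}(\theta),\qquad
L_n(\theta)=\Pr\{\|\tilde s_n(\theta)-s_n\|_\infty\le\epsilon_n\mid\F\}.
\]
The likelihood depends on $\F$ only through the observed data. Given a prior $\Pi$ with density $\varpi$ on a fixed compact set $\T\subset\R^p$, the BRI posterior $\Pi_n$ has density proportional to $\varpi L_n$. As in HFD, we put
\[
r_n(\theta)=\E\{\tilde s_n(\theta)\mid\F\},\qquad V_n(\theta)=n\Var\{\tilde s_n(\theta)\mid\F\}.
\]

\section{Theoretical Results}\label{sec:theory}

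\subsection{Theoretical Setup \& Assumptions}

We work with a triangular array. The dimension $p$ and the positive constants $c_0,C_0,\kappa$ are fixed, while distributions, functions, and $\theta^*$ may vary with $n$. Throughout, $\epsilon_n>0$ is a nonrandom sequence with $\epsilon_n=o(n^{-1/2})$. The Euclidean norm is $|\cdot|$.

\begin{assumption}[Design]\label{as:design}
All $\pi_i$ lie in $[c_0,1-c_0]$, and $\E\exp\{v^\top(a-\E a)\}\le C_0\exp(C_0|v|^2)$ for every $v\in\R^n$.
\end{assumption}

The exponential bound holds for independent assignments by Hoeffding's lemma. It holds for complete, blocked, and paired randomization by negative association (Joag-Dev and Proschan, 1983), applied to the positive and negative parts of $v$. It survives conditioning on an event whose probability is bounded below, as in rerandomization; Jensen's inequality controls the change in $\E a$. We call independent assignment and complete randomization the \emph{standard designs}.

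Let $q=2p+3$, and define
\[
m_{ij}(\theta)=\E\{\xi_{ij}(\theta)\mid u_i\},\quad K_{ij}(\theta)=\Var\{\xi_{ij}(\theta)\mid u_i\},\quad \Delta(\theta)=\E\{r_n(\theta)-s_n\}.
\]

\begin{assumption}[Regularity]\label{as:reg}
There are a point $\theta^*$, whose closed $c_0$-ball lies in $\T$, and variables $B_i=B_i(u_i)\ge1$ with $\E B_i^q\le C_0$, such that:
\begin{enumerate}
\item[(a)] $\Delta(\theta^*)=0$ and $|\Delta(\theta)|\ge c_0|\theta-\theta^*|$ on $\T$;
\item[(b)] $\E\{|\xi_{ij}(\theta)|^q\mid u_i\}\le B_i^q$ on $\T$;
\item[(c)] on the ball, $m_{ij}$ has continuous first and second derivatives bounded by $B_i$, and $K_{ij}$ is $B_i^2$-Lipschitz.
\end{enumerate}
\end{assumption}

Condition (a) identifies the target, with or without misspecification. Unlike HFD, we do not ask $r_n$ to approach a nonrandom function faster than $n^{-1/2}$. That requirement fails in the second example of Section \ref{sec:examples}.

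\begin{assumption}[Continuity]\label{as:cont}
$|\E\exp\{\ii t^\top\xi_{ij}(\theta)\}|\le C_0|t|^{-\kappa}$ for all $i,j$, $\theta\in\T$, and $t\ne0$.
\end{assumption}

This expectation averages over the outcomes, so the assumption allows purely discrete randomization distributions. It also allows $\xi_{ij}$ to lie on a curve in $\R^p$.

\begin{assumption}[Central limit theorem]\label{as:clt}
There is a nonrandom matrix $V$, possibly depending on $n$, with eigenvalues bounded away from $0$ and $\infty$, such that for all fixed $h,t\in\R^p$ and $\theta=\theta^*+h/\sqrt n$,
\[
\chi_h(t):=\E\big(\exp[\ii t^\top\sqrt n\{\tilde s_n(\theta)-r_n(\theta)\}]\mid\F\big)=e^{-t^\top Vt/2}+o_p(1).
\]
\end{assumption}

No Berry--Esseen bound is required. For standard designs we prove that Assumption \ref{as:clt} follows from Assumptions \ref{as:design}--\ref{as:cont} with $V=\E V_n(\theta^*)$, and for these designs we always use this $V$.

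\begin{assumption}[Prior]\label{as:prior}
The prior may depend on the data. It satisfies $\sup\varpi=O_p(1)$, $1/\varpi(\theta^*)=O_p(1)$, and $\sup_{|\theta-\theta^*|\le n^{-1/4}}|\varpi(\theta)-\varpi(\theta^*)|\pto0$.
\end{assumption}

We call the prior \emph{Lipschitz} if also $\sup_{\theta\ne\theta^*}|\varpi(\theta)-\varpi(\theta^*)|/|\theta-\theta^*|=O_p(1)$.

\subsection{Bernstein--von Mises Theorem}

Let $R=\Delta'(\theta^*)$. By Assumption \ref{as:reg}, its singular values are bounded away from $0$ and $\infty$. Define
\[
\mu_n=\theta^*+R^{-1}\{s_n-r_n(\theta^*)\},\qquad \Sigma=R^{-1}VR^{-\top},\qquad N_n=\mathrm{Normal}(\mu_n,\Sigma/n).
\]
This is the approximation of HFD with $r_n$ in place of its limit. Its center is the linearized Hodges--Lehmann (1963) estimator. We write $\phi(\cdot;\mu,\Sigma)$ for a Gaussian density. The effect of discreteness is measured by
\[
\beta_n=\inf_{\tau>0}\Big[\Big\{\frac{\tau}{(\sqrt n\epsilon_n)^p}\Big\}^{1/2}+\Pr\{P_n(a)>\tau\}^{1/2}\Big]\le1 .
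\]
Our basic result approximates the likelihood in an integrated sense.

\begin{lemma}\label{lem:lik}
Under Assumptions \ref{as:design}--\ref{as:clt},
\[
L_n(\theta)=P_n(a)+\frac{(2\epsilon_n)^p}{|\det R|}\,\phi(\theta;\mu_n,\Sigma/n)+\mathcal R_n(\theta),
\]
where, for some $\gamma_n=o_p(1)$,
\[
\int_\T(1+\sqrt n|\theta-\theta^*|)\,|\mathcal R_n(\theta)|\,d\theta\le\epsilon_n^p\{\gamma_n+O_p(\beta_n)\}+P_n(a)\,O_p(n^{-1}).
\]
For standard designs, Assumption \ref{as:clt} holds automatically and $\gamma_n=O_p(n^{-1/2}+n\epsilon_n^2)$.
\end{lemma}

The two leading terms compete for posterior mass. The share of the flat term is
\[
w_n=\frac{P_n(a)}{P_n(a)+\Lambda_n},\qquad \Lambda_n=\frac{(2\epsilon_n)^p\varpi(\theta^*)}{|\det R|}.
\]

\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
Under Assumptions \ref{as:design}--\ref{as:prior},
\[
\TV(\Pi_n,N_n)\pto0\quad\text{if and only if}\quad P_n(a)/\epsilon_n^p\pto0 .
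\]
If instead $P_n(a)/\epsilon_n^p\pto\infty$, then $\TV(\Pi_n,\Pi)\pto0$.
\end{theorem}

Assumption \ref{as:design} makes $P_n(a)$ exponentially small. Hence every exponent $\alpha>1/2$ is admissible, in every dimension. The next theorem supplies the rate in terms of the entropy of the design, $H_n=-\E\log P_n(a)$.

\begin{theorem}\label{thm:rate}
Suppose that the design is standard, Assumptions \ref{as:design}--\ref{as:cont} and \ref{as:prior} hold, and the prior is Lipschitz. Then
\begin{equation}\label{eq:mix}
\TV\{\Pi_n,\;w_n\Pi+(1-w_n)N_n\}=O_p\{n^{-1/2}+n\epsilon_n^2+(1-w_n)\beta_n\}.
\end{equation}
In particular, for any fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:rate}
\TV(\Pi_n,N_n)=O_p(n^{-1/2})\quad\text{whenever}\quad e^{-(1-\delta)H_n/p}\le\epsilon_n\le n^{-3/4}.
\end{equation}
The rate is optimal: it cannot be $o_p(n^{-1/2})$ both for $\varpi$ and for the prior proportional to $e^{\theta_1}\varpi(\theta)$. The exponent is also optimal: if $\epsilon_n\le e^{-(1+\delta)H_n/p}$, then $\TV(\Pi_n,\Pi)\pto0$.
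\end{theorem}

For $p\ge2$, the entire range in \eqref{eq:rate} lies outside the window considered by HFD. When all possible assignments are equally likely, we can also describe the critical regime.

\begin{corollary}\label{cor:critical}
Under Assumptions \ref{as:design}--\ref{as:prior}, suppose that $P_n$ is uniform on $M_n$ assignments. Then $w_n=(1+M_n\Lambda_n)^{-1}$, and for every $\epsilon_n=o(n^{-1/2})$,
\[
\TV\{\Pi_n,\;w_n\Pi+(1-w_n)N_n\}\pto0,\qquad \TV(\Pi_n,N_n)=w_n+o_p(1).
\]
\end{corollary}

The posterior mean $\widehat\theta_n$ is more sensitive to the atom than the posterior itself.

\begin{corollary}\label{cor:mean}
Under Assumptions \ref{as:design}--\ref{as:prior}, suppose that $P_n(a)/\epsilon_n^p\pto0$, and let $\bar\theta$ be the prior mean. Then
\[
\widehat\theta_n-\mu_n=w_n\{\bar\theta-\theta^*+o_p(1)\}+o_p(n^{-1/2}).
\]
Thus, if $\bar\theta$ stays away from $\theta^*$, then $\sqrt n(\widehat\theta_n-\mu_n)\pto0$ if and only if $\sqrt nP_n(a)/\epsilon_n^p\pto0$. Under the conditions of \eqref{eq:rate}, $\widehat\theta_n-\mu_n=O_p(n^{-1})$.
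\end{corollary}

Ratios and standardized moments are smooth functions of averages. For such statistics we obtain every $\alpha\in(1/2,1)$, which contains the window of HFD for all $p$.

\begin{corollary}\label{cor:smooth}
Let $z_n$ be an average of the form \eqref{eq:stat}, of any fixed dimension, with replicate $\tilde z_n(\theta)$ and $\bar z(\theta)=\E\tilde z_n(\theta)$. Suppose that its observed and imputed terms have uniformly bounded moments of each order, $\bar z(\theta^*)=\E z_n$, and $|\bar z(\theta)-\bar z(\theta^*)|\le C_0|\theta-\theta^*|$. Let $G$ map into $\R^p$, have two uniformly bounded derivatives within distance $c_0$ of $\bar z(\T)$, and satisfy $|G\{\bar z(\theta)\}-G\{\bar z(\theta^*)\}|\ge c_0|\theta-\theta^*|$. Suppose that Assumptions \ref{as:design}--\ref{as:prior} hold for $s_n=G'\{\bar z(\theta^*)\}z_n$. If $\epsilon_n=n^{-\alpha}$ with $1/2<\alpha<1$, then the posterior based on $G(z_n)$ is at total variation distance $o_p(1)$ from $N_n$.
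\end{corollary}

\subsection{A Berry--Esseen Bound Is Not Enough}

Besides a randomized design, a compact parameter space, and a regular prior, Theorem 1 of HFD assumes the following (their Assumptions 6, 7, and 9).
\begin{enumerate}
\item[(i)] Uniformly in $\theta$, $r_n=r+o_p(n^{-1/2})$ for a smooth function $r$ with invertible derivative at the unique $\theta^*$ satisfying $s_n\pto r(\theta^*)$.
\item[(ii)] $V_n$ converges uniformly to a continuous, uniformly positive definite limit.
\item[(iii)] Uniformly in $\theta$, the conditional distribution function of $\sqrt n(\tilde s_n-r_n)$ is within $O_p(n^{-1/2})$ of that of $\mathrm{Normal}(0,V_n)$.
\end{enumerate}
Their proof sketch treats the likelihood away from $\theta^*$ as exponentially small. That is true of the Gaussian term, but not of the additive error allowed by (iii). The gap cannot be closed in general.

\begin{proposition}\label{prop:counter}
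For each $p\ge3$ there is a correctly specified BRI model, with a uniform prior on $[-1,1]^p$, that satisfies (i)--(iii) and has $\TV(\Pi_n,N_n)\pto1$ for every $\epsilon_n=n^{-\alpha}$ with $\alpha>1/2$.
\end{proposition}

The design in this example draws from a list of about $n^{3/2}$ assignments. This is enough for (iii), but it leaves $P_n(a)$ far larger than $\epsilon_n^p$.

\subsection{Theory Examples}\label{sec:examples}

\paragraph{Constant effects.}
Take the model $y_{1i}=y_{0i}+\theta$ and $\psi_i=y\{a/\pi_i-(1-a)/(1-\pi_i)\}$. This is the inverse-probability-weighted statistic, and under complete randomization it is the difference in means. Here $r_n(\theta)=\theta$, $R=1$, $\mu_n=s_n$, and $\theta^*=n^{-1}\sum_i\E(y_{1i}-y_{0i})$, which we take to stay in the interior of $\T$. Each $\xi_{ij}$ is a nondegenerate affine function of $y_{ji}$. Assumptions \ref{as:reg} and \ref{as:cont} therefore hold, with $\kappa=1$, if the outcomes have bounded fifth moments and densities of uniformly bounded variation. Under complete randomization with $n_1$ treated units,
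\begin{equation}\label{eq:dim}
w_n=\Big\{1+2\epsilon_n\varpi(\theta^*)\binom n{n_1}\Big\}^{-1}.
\end{equation}

\paragraph{Moments of the treated outcomes.}
Take $\psi_i=a(y,y^2,\dots,y^p)^\top/\pi_i$. Suppose that $y_{1i}$ and $\tilde y_{1i}(\theta)$ have bounded first moments and densities of uniformly bounded variation. Van der Corput's estimate states that $|\int_Ie^{\ii(t_1y+\dots+t_py^p)}dy|\le C_p|t|^{-1/p}$ for intervals $I\subset[-1,1]$ (Stein and Wainger, 2001, Proposition 2.1). Truncating at $|y|\le T$, rescaling, and integrating by parts bounds the characteristic function of $\xi_{ij}$ by $CT|t|^{-1/p}+C/T$ for any $T\ge1$. Thus Assumption \ref{as:cont} holds with $\kappa=1/(2p)$.

For instance, let $p=2$ and use HFD's model $\tilde y_{1i}\sim\mathrm{Normal}(\theta_1+y_{0i},\theta_2^2)$, with $\theta_2>0$ on $\T$. Suppose that the propensities are equal and the units share a fixed distribution with $14$ finite moments. Assumption \ref{as:reg} then holds provided the point defined by $\theta_1^*=\E(y_{1i}-y_{0i})$ and $\theta_2^{*2}=\Var y_{1i}-\Var y_{0i}$ is interior to $\T$. Here $r_n$ contains sample moments that fluctuate at order $n^{-1/2}$. Condition (i) of HFD fails, while our theorems apply.

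\section{Discussion}\label{sec:discussion}

For the models studied here, the admissible tolerance is governed by the number of assignments that the design can produce. The Berry--Esseen scale plays no role. Any tolerance in the wide range \eqref{eq:rate} gives a posterior that is Gaussian at the parametric rate. In small experiments the threshold may still matter. With five units per arm, a window of width one, and a $\mathrm{Normal}(0,10^2)$ prior, formula \eqref{eq:dim} gives $w_n\ge0.09$. This use of an asymptotic formula is only suggestive, but the values match a simulation of HFD in which the coarsened posteriors have unusually wide intervals.

Our hypotheses and those of HFD are not nested. We weaken their central limit and centering conditions, but we add independence across units, continuity of outcomes, higher moments, and a condition on the design. The exact threshold is proved for averages, and the rate is proved for the two standard designs. We do not treat lattice outcomes or rank statistics, so HFD's question about the uncoarsened rank-sum likelihood remains open. Finally, as in HFD, $\Sigma$ is a model-based covariance and need not equal the sampling covariance under misspecification.

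\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Becchetti, L., da Cunha, A., Clementi, A., d'Amore, F., Lesfari, H., Natale, E., and Trevisan, L. (2022). On the multidimensional random subset sum problem. arXiv:2207.13944.

Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Borgs, C., Chayes, J., and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures \& Algorithms}, 19:247--288.

Erd\H os, P. and R\'enyi, A. (1959). On the central limit theorem for samples from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 4:49--61.

Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver \& Boyd.

Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105:593--607.

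Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. \emph{Annals of Mathematical Statistics}, 34:598--611.

Huch, E., Feinberg, F., and Dempsey, W. (2025). Robust Bayesian inference of causal effects via randomization distributions. arXiv:2511.00676.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics}, 11:286--295.

Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability}, 23:626--645.

Leavitt, T. (2023). Randomization-based, Bayesian inference of causal effects. \emph{Journal of Causal Inference}, 11:20220025.

Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. \emph{Biometrika}, 105:301--318.

Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. \emph{Journal of the American Statistical Association}, 114:1113--1125.

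Stein, E. M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. \emph{Mathematical Research Letters}, 8:789--800.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{Conference on Learning Theory}. arXiv:1910.13972.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

The positive constants $c,C$ may change from line to line and do not depend on $n$, $\theta$, or $\epsilon_n$. We take $n$ large enough that $\eta:=\sqrt n\epsilon_n\le1$. Write $\theta=\theta^*+h/\sqrt n$, so that $|h|\le C\sqrt n$ on $\T$, and set
\[
\|f\|_*=\int_{\sqrt n(\T-\theta^*)}(1+|h|)\,|f(h)|\,dh .
\]
Abbreviate $\xi_{ia_i}(\theta)$, $m_{ia_i}(\theta)$, and $K_{ia_i}(\theta)$ to $\xi_i$, $m_i$, and $K_i$. For $S\subset[n]$ let $W_S=n^{-1/2}\sum_{i\in S}\xi_i$, and let $W=W_D=\sqrt n\{\tilde s_n(\theta)-s_n\}$. Given the assignments, the $\xi_i$ are independent.

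\subsection{Preliminary Bounds}

Assumption \ref{as:design} and Chernoff's bound give, for $v\ne0$,
\begin{equation}\label{eq:subg}
\Pr\{|v^\top(a-\E a)|\ge x|v|\}\le Ce^{-cx^2}.
\end{equation}
Let $\tilde a'$ be a further independent draw from $P_n$, with switched set $D'$. Given $a$, the count $|D|$ is affine in $\tilde a$, with coefficients $\pm1$ and mean at least $c_0n$. Given $(a,\tilde a)$, the count $|D\setminus D'|$ is affine in $\tilde a'$, with coefficients in $\{0,\pm1\}$ and mean at least $c_0|D|$. With $c_1=c_0^2/4$, two applications of \eqref{eq:subg} yield
\begin{equation}\label{eq:spread}
P_n(a)\le\Pr(|D|<c_1n\mid a)\le\Pr(|D\setminus D'|<c_1n\mid a)\le Ce^{-cn}.
\end{equation}

Next, let $f_i$ be a function of $(a_i,\tilde a_i,u_i,e_i)$ whose $l$th absolute moment given the assignments is bounded, where $l\ge2$. Then
\begin{equation}\label{eq:mom}
\E\Big|n^{-1/2}\sum_i(f_i-\E f_i)\Big|^l\le C_l .
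\end{equation}
Indeed, the Marcinkiewicz--Zygmund inequality controls the deviation from the conditional mean given $(a,\tilde a)$. That mean is affine in each of $\tilde a$ and $a$ with coefficients $O(n^{-1/2})$, so \eqref{eq:subg} applies to each in turn.

Put $\lambda_i=\Pr(\tilde a_i\ne a_i\mid a)$ and
\[
b(h)=\E(W\mid\F)=n^{-1/2}\sum_i\lambda_im_i,\qquad Z=-b(0)=\sqrt n\{s_n-r_n(\theta^*)\}.
\]
By \eqref{eq:mom} and Assumption \ref{as:reg}, $Z=O_p(1)$ and $r_n'(\theta^*)=R+O_p(n^{-1/2})$. The second derivatives of $r_n$ on the ball are bounded by $n^{-1}\sum_iB_i=O_p(1)$. Hence
\begin{equation}\label{eq:lin}
\sup_{|h|\le n^{1/4}}\frac{|b(h)-Rh+Z|}{1+|h|^2}=O_p(n^{-1/2}).
\end{equation}

Fix an integer $J>p/\kappa$.

\begin{lemma}\label{lem:dens}
We have $\Var\xi_{ij}(\theta)\succeq cI$. Conditionally on $a$, for each fixed $S\subset[n]$:
\begin{enumerate}
\item[(a)] if $S\neq\emptyset$, then $\sup_v\Pr(\|W_S-v\|_\infty\le\eta)\le C(n\epsilon_n)^{p/J}$;
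\item[(b)] if $|S|\ge J$, then $W_S$ has a density bounded by $Cn^{p/2}$;
\item[(c)] if $|S|\ge c_1n/3$ and $0\le A\le\sqrt n$, then $\int_{|t|\ge A}|\E e^{\ii t^\top W_S}|\,dt\le Ce^{-cA^2}$;
\item[(d)] if $|S|\ge c_1n$, then the density of $W_S$ at $v$ is at most $C(1+|v-\E W_S|)^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $\xi_{ij}(\theta)$. Choose a constant $T$ such that $|\chi(t)|\le1/2$ for $|t|\ge T$. Iterating $1-|\chi(2t)|^2\le4\{1-|\chi(t)|^2\}$ gives $1-|\chi(t)|^2\ge3|t|^2/(16T^2)$ for $|t|\le T$. This proves the variance bound. Together with Assumption \ref{as:cont}, it also gives
\[
|\chi(t)|\le(1+c|t|^2)^{-\kappa/2}\quad\text{for all }t .
\]
By Fourier inversion, any sum of $J$ independent variables of this kind has a bounded density, which proves (b). If $Q$ is a cube of side $2n\epsilon_n$, then $\Pr(\xi_{ij}\in Q)^J$ is at most the probability that the sum of $J$ independent copies lies in $JQ$. This is at most $C(n\epsilon_n)^p$. Conditioning on all but one term of $W_S$ proves (a).

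In (c), the integrand is at most $(1+c|t|^2/n)^{-c_1\kappa n/6}$. Write this as a product of two equal factors. One is at most $e^{-cA^2}$ on $|t|\ge A$. The other is at most $(1+c|t|^2)^{-p}$ by Bernoulli's inequality, and so has bounded integral.

For (d), split $S$ into two nearly equal parts. The two centered sums have bounded $q$th moments, and they have bounded densities by (c). Insert $(1+|v|)^q\le2^q\{(1+|y|)^q+(1+|v-y|)^q\}$ into the convolution of these densities.
\end{proof}

\subsection{High Frequencies}

Let $k$ be the uniform density on $[-\eta,\eta]^p$. Fix an even Schwartz function $\rho$ whose Fourier transform satisfies $0\le\hat\rho\le1$, equals one on $|t|\le1$, and vanishes on $|t|\ge2$. For $1\le A\le\sqrt n$, define $k_A$ by $\hat k_A(t)=\hat k(t)\hat\rho(t/A)$, and put $k^A=k-k_A$. Then
\begin{equation}\label{eq:kernel}
\sup|k_A|\le Cn^{p/2},\qquad |\hat k^A(t)|\le1\{|t|>A\},\qquad \int(1+|v|)^q(k+|k^A|)\,dv\le C .
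\end{equation}
Define
\[
\ell(h)=\E[k(W)1\{|D|\ge J\}\mid\F],\qquad \ell_A(h)=\E\{k_A(W)\mid\F\}.
\]
The following lemma is the main step. It needs no central limit theorem.

\begin{lemma}\label{lem:high}
We have $\E\ell(h)\le C(1+|h|)^{-q}$ and $\E\|\ell-\ell_A\|_*\le C(e^{-cA^2}+\beta_n)$.
\end{lemma}

\begin{proof}
Let $\nu=\E(W\mid a,\tilde a)$ and $X=(1+|\nu-\E\nu|)^q$. By \eqref{eq:mom}, $\E X^2\le C$. Also $|\E\nu|=\sqrt n|\Delta(\theta)|\ge c_0|h|$. Combine the inequality
\[
1+|\E\nu|\le(1+|v|)(1+|v-\nu|)(1+|\nu-\E\nu|)
\]
with Lemma \ref{lem:dens}(d) and \eqref{eq:kernel}. On $\{|D|\ge c_1n\}$ this gives
\begin{equation}\label{eq:first}
\E\{k(W)+|k^A(W)|\mid a,\tilde a\}\le CX(1+|h|)^{-q}.
\end{equation}
By Lemma \ref{lem:dens}(b), \eqref{eq:spread}, and \eqref{eq:kernel}, the event $\{|D|<c_1n\}$ contributes at most $Cn^{p/2}e^{-cn}$ in expected absolute value to each of $\ell(h)$ and $\ell_A(h)$. Since $|h|\le C\sqrt n$, the first claim follows, and this event contributes at most $Ce^{-cn}$ to the second.

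Fix $\tau>0$. By \eqref{eq:first} and Cauchy--Schwarz, the event $\{|D|\ge c_1n,\ P_n(\tilde a)>\tau\}$ contributes at most $C\Pr\{P_n(a)>\tau\}^{1/2}$ to $\E\|\ell-\ell_A\|_*$. It remains to bound
\[
U(h)=\E\{k^A(W)1_{\mathcal G}\mid\F\},\qquad \mathcal G=\{|D|\ge c_1n,\ P_n(\tilde a)\le\tau\}.
\]
Form $W'$ and $\mathcal G'$ from $\tilde a'$ and fresh auxiliary variables. Then
\[
\E U(h)^2=\E\{k^A(W)k^A(W')1_{\mathcal G}1_{\mathcal G'}\}.
\]
Condition on the three assignments, and put $d=\max(|D\setminus D'|,|D'\setminus D|)$. Suppose that $d=|D'\setminus D|$; the other case is symmetric. Integrate first over the units in $S=D'\setminus D$. They do not enter $W$, and they enter $W'$ through an independent summand distributed as $W_S$. By Lemma \ref{lem:dens} and \eqref{eq:kernel}, $\sup_v|\E\{k^A(W_S+v)\mid a\}|\le C\omega(d)$, where
\[
\omega(d)=\begin{cases}
e^{-cA^2},& d\ge c_1n,\\
n^{p/2},& J\le d<c_1n,\\
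n^{p/2}+\eta^{-p}\min\{1,(n\epsilon_n)^{p/J}\},&0<d<J,\\
n^{p/2}+\eta^{-p},& d=0 .
\end{cases}
\]
The first case uses Fourier inversion, Lemma \ref{lem:dens}(c), and the vanishing of $\hat k^A$ on $|t|\le A$. Applying \eqref{eq:first} to the remaining factor gives
\[
\E U(h)^2\le C(1+|h|)^{-q}\,\E\{X\omega(d)1_{\mathcal G}1_{\mathcal G'}\}.
\]

By \eqref{eq:spread} and Cauchy--Schwarz, $\E(X1\{d<c_1n\})\le Ce^{-cn}$. Given $(a,\tilde a)$, one value of $\tilde a'$ has $d=0$ and at most $n^{2J}$ values have $0<d<J$. Each value allowed by $\mathcal G'$ has probability at most $\tau$. Since $A^2\le n$, it follows that
\[
\E\{X\omega(d)1_{\mathcal G}1_{\mathcal G'}\}\le C\Big[e^{-cA^2}+\tau\eta^{-p}+\eta^{-p}\min\{\tau n^{2J}(n\epsilon_n)^{p/J},\,e^{-cn}\}\Big].
\]
The last term is at most $C\tau\eta^{-p}$ when $\epsilon_n\le e^{-\sqrt n}$, and at most $Ce^{-cn}$ otherwise. Therefore
\[
\E|U(h)|\le C(1+|h|)^{-q/2}\{e^{-cA^2}+(\tau\eta^{-p})^{1/2}\}.
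\]
Because $q/2-1>p$, we may integrate this bound against $1+|h|$. The constants do not depend on $\tau$, so taking the infimum over $\tau$ completes the proof.
\end{proof}

\subsection{Low Frequencies}

The next estimate is classical (see Bhattacharya and Ranga Rao, 1976, Section 9). We include a proof by Lindeberg's replacement method. Below, $\partial$ denotes any partial derivative of order between $0$ and $q$.

\begin{lemma}\label{lem:low}
Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\R^{p+1}$ with $n^{-1}\sum_i\E|\zeta_i|^q\le M$ and $\Gamma=n^{-1}\sum_i\Var\zeta_i\succeq I/M$. Let $\Psi$ be the characteristic function of $n^{-1/2}\sum_i\zeta_i$. There are positive constants $\delta_0,c,C$, depending only on $p$ and $M$, such that
\[
|\partial\{\Psi(t)-e^{-t^\top\Gamma t/2}\}|\le Cn^{-1/2}e^{-c|t|^2}\qquad(|t|\le\delta_0\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $\Psi_i$ be the characteristic function of $\zeta_i/\sqrt n$, and let $\Psi_i^*$ be that of the centered Gaussian vector with the same covariance. Let $\varphi_i$ denote either one, and put $\varsigma_i=1+\E|\zeta_i|^q$. Taylor's formula gives
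\[
|\partial(\Psi_i-\Psi_i^*)|\le C\varsigma_i\frac{(1+|t|)^3}{n^{3/2}},\qquad
1-|\varphi_i|^2\ge\frac{t^\top(\Var\zeta_i)t}{n}-C\varsigma_i\frac{|t|^3}{n^{3/2}} .
\]
For derivatives of positive order it also gives $|\partial\varphi_i|\le C\varsigma_i(1+|t|)/n$. In Leibniz's formula at most $q$ factors are differentiated, and the others satisfy $|\varphi_i|\le\exp\{-(1-|\varphi_i|^2)/2\}$. Thus, for any set $S$ omitting at most one index and for all $t$,
\begin{equation}\label{eq:leibniz}
\Big|\partial\prod_{i\in S}\varphi_i\Big|\le C(1+|t|)^q\exp\Big\{-\frac12\sum_{i=1}^n(1-|\varphi_i|^2)\Big\}.
\end{equation}
For small $\delta_0$ and $|t|\le\delta_0\sqrt n$, the sum in the exponent is at least $|t|^2/(2M)$. Now differentiate the identity
\[
\prod_i\Psi_i-\prod_i\Psi_i^*=\sum_i(\Psi_i-\Psi_i^*)\prod_{l<i}\Psi_l\prod_{l>i}\Psi_l^*
\]
and absorb the polynomial factors into the exponential.
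\end{proof}

\subsection{Proof of Lemma \ref{lem:lik}}

\emph{Step 1: assignments near the observed one.}
Separating the cases $D=\emptyset$, $0<|D|<J$, and $|D|\ge J$ gives
\[
L_n(\theta)=P_n(a)+L^\circ(h)+(2\eta)^p\ell(h),\qquad L^\circ(h)=\Pr(\|W\|_\infty\le\eta,\ 0<|D|<J\mid\F).
\]
Let $Q(a)=\Pr(0<|D|<J\mid a)$. Exchanging the sums over $a$ and $\tilde a$ shows that $\E\{Q(a)/P_n(a)\}\le n^J$, while \eqref{eq:spread} gives $Q(a)\le Ce^{-cn}$. By Lemma \ref{lem:dens}(a),
\[
\E\frac{L^\circ(h)}{P_n(a)+\epsilon_n^p}\le C\min\{n^J(n\epsilon_n)^{p/J},\ \epsilon_n^{-p}e^{-cn}\}\le Ce^{-c\sqrt n},
\]
where the last step again compares $\epsilon_n$ with $e^{-\sqrt n}$. Hence $\|L^\circ\|_*=\{P_n(a)+\epsilon_n^p\}\,O_p(n^{-1})$.

Put $g(h)=\phi(Rh-Z;0,V)$. Then $(2\eta)^pg(h)$ is the Gaussian term in the lemma. Since $d\theta=n^{-p/2}dh$, it remains to prove
\begin{equation}\label{eq:goal}
\|\ell-g\|_*\le\gamma_n+O_p(\beta_n).
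\end{equation}
By Lemma \ref{lem:high} and $Z=O_p(1)$, for any nonrandom $T_n\ge1$,
\begin{equation}\label{eq:tail}
\|(\ell+g)1\{|h|>T_n\}\|_*=O_p(T_n^{-p-2}).
\end{equation}
Fourier inversion gives
\begin{equation}\label{eq:inv}
\ell_A(h)-\phi\{b(h);0,V\}=(2\pi)^{-p}\int F_h(t)e^{\ii t^\top b(h)}dt,
\end{equation}
where $F_h(t)=\hat k(t)\hat\rho(t/A)\chi_h(t)-e^{-t^\top Vt/2}$. Because $k$ is symmetric, $|\partial\{\hat k(t)-1\}|\le C\eta^2(1+|t|)^2$.

\medskip\noindent
\emph{Step 2: general designs.}
For fixed $A$, the modulus of \eqref{eq:inv} is at most
\[
\int_{|t|\le2A}|\chi_h(t)-e^{-t^\top Vt/2}|\,dt+C(\eta^2+e^{-cA^2}).
\]
Assumption \ref{as:clt}, bounded convergence, and \eqref{eq:lin} now give
\[
\|(\ell_A-g)1\{|h|\le A\}\|_*\le CA^{p+1}e^{-cA^2}+o_p(1).
\]
The left side is therefore $o_p(1)$ along some nonrandom sequence $A=A_n\to\infty$ with $A_n\le\sqrt n$. Lemma \ref{lem:high} and \eqref{eq:tail}, with $T_n=A_n$, prove \eqref{eq:goal} with $\gamma_n=o_p(1)$.

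\medskip\noindent
\emph{Step 3: covariances under standard designs.}
Let $\hat a_i$ be independent Bernoulli$(\pi_i)$ variables. Conditionally on $\F$, define the independent centered vectors
\[
\zeta_i=\big(1\{\hat a_i\ne a_i\}\xi_i-\lambda_im_i,\ \hat a_i-\pi_i\big)\in\R^{p+1}.
\]
With $v_i=\pi_i(1-\pi_i)$ and $\sigma_i=1-2a_i$, their average covariance $\Gamma(\theta)$ has blocks
\[
\Gamma_{11}=\frac1n\sum_i(\lambda_iK_i+v_im_im_i^\top),\qquad \Gamma_{12}=\frac1n\sum_iv_i\sigma_im_i,\qquad \Gamma_{22}=\frac1n\sum_iv_i .
\]
For independent assignments, $V_n=\Gamma_{11}$. For complete randomization, the variance formula for simple random sampling gives
\[
V_n=\Gamma_{11}-\Gamma_{12}\Gamma_{12}^\top/\Gamma_{22}+O\Big(n^{-2}\sum_iB_i^2\Big).
\]

The quadratic form of $\Var(\zeta_i\mid\F)$ at $(t,t_0)\in\R^p\times\R$ equals
\[
\lambda_it^\top K_it+v_i(t^\top m_i+\sigma_it_0)^2\ \ge\ v_i\,\E\{(t^\top\xi_i+\sigma_it_0)^2\mid\F\}.
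\]
Since $\Var\xi_{ij}\succeq cI$ and $|\E\xi_{ij}|\le C$, it follows that $\E\Gamma(\theta^*)\succeq cI$. By \eqref{eq:mom}, the entries of $\Gamma(\theta^*)$ have variance $O(n^{-1})$. On the ball, $\Gamma$ is Lipschitz with constant $Cn^{-1}\sum_iB_i^2$. Consequently $V=\E V_n(\theta^*)$ has eigenvalues in $[c,C]$.

These facts and \eqref{eq:lin} show that there is an event, of probability as close to one as we wish for large $n$, and a constant $M$ such that on this event, for all $|h|\le n^{1/4}$:
\begin{itemize}
\item the hypotheses of Lemma \ref{lem:low} hold conditionally on $\F$;
\item $\|V_n(\theta)-V\|\le Mn^{-1/2}(1+|h|)$ and $n^{-1}\sum_iB_i^2\le M$;
\item $|Z|\le M$ and $|b(h)-Rh+Z|\le Mn^{-1/2}(1+|h|^2)$.
\end{itemize}
We work on this event and let constants depend on $M$.

\medskip\noindent
\emph{Step 4: the rate under standard designs.}
We claim that, for some $\delta_1\in(0,1)$,
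\begin{equation}\label{eq:cf}
|\partial\{\chi_h(t)-e^{-t^\top Vt/2}\}|\le Cn^{-1/2}(1+|h|)e^{-c|t|^2}\qquad(|t|\le\delta_1\sqrt n,\ |h|\le n^{1/4}).
\end{equation}
In particular, this proves Assumption \ref{as:clt}. For independent assignments $\chi_h(t)=\Psi(t,0)$, so Lemma \ref{lem:low} gives \eqref{eq:cf}.

Complete randomization is the law of $\hat a$ given $\sum_i(\hat a_i-\pi_i)=0$. The conditioning formula of Erd\H os and R\'enyi (1959) gives
\[
\chi_h(t)=\int_{-\pi\sqrt n}^{\pi\sqrt n}\Psi(t,t_0)\,dt_0\Big/\int_{-\pi\sqrt n}^{\pi\sqrt n}\Psi(0,t_0)\,dt_0 .
\]
Take $\delta_1\le\delta_0/2$. Lemma \ref{lem:low} then applies on $|t_0|\le\delta_0\sqrt n/2$. On the rest of the interval,
\[
\sum_i\{1-|\Psi_i(t,t_0)|^2\}\ge2n\Gamma_{22}\{1-\cos(t_0/\sqrt n)\}-C\sqrt n|t|\ge cn
\]
if $\delta_1$ is small. There $|\partial\Psi|\le Ce^{-cn}$ by \eqref{eq:leibniz}, and the corresponding Gaussian tail is also exponentially small. Thus the numerator equals
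\[
(2\pi/\Gamma_{22})^{1/2}\exp\{-t^\top(\Gamma_{11}-\Gamma_{12}\Gamma_{12}^\top/\Gamma_{22})t/2\}
\]
up to an error that, together with its derivatives, is at most $Cn^{-1/2}e^{-c|t|^2}$. The denominator is the value at $t=0$. Replacing the Schur complement by $V$ proves \eqref{eq:cf}.

Now take $A=\delta_1\sqrt n/2$. By \eqref{eq:cf} and the bound on $\hat k-1$,
\[
\int|\partial F_h|\,dt\le C(n^{-1/2}+\eta^2)(1+|h|).
\]
Integrate \eqref{eq:inv} by parts $q$ times, and use $1+|h|\le C(1+|b(h)|)$, to obtain
\[
|\ell_A(h)-\phi\{b(h);0,V\}|\le C(n^{-1/2}+\eta^2)(1+|h|)^{1-q}.
\]
The mean value theorem gives $|\phi\{b(h);0,V\}-g(h)|\le Cn^{-1/2}e^{-c|h|^2}$. Since $q-2>p$,
\[
\|(\ell_A-g)1\{|h|\le n^{1/4}\}\|_*\le C(n^{-1/2}+\eta^2).
\]
Lemma \ref{lem:high} and \eqref{eq:tail}, with $T_n=n^{1/4}$, now prove \eqref{eq:goal} with $\gamma_n=O_p(n^{-1/2}+n\epsilon_n^2)$. \qed

\subsection{Proofs of Theorems \ref{thm:bvm} and \ref{thm:rate}}

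Extend $\varpi$ by zero outside $\T$. Put $\phi_n=\phi(\cdot;\mu_n,\Sigma/n)$ and $f_n=\varpi L_n/\{P_n(a)+\Lambda_n\}$. Lemma \ref{lem:lik} gives
\[
f_n-w_n\varpi-(1-w_n)\phi_n=(1-w_n)\Big\{\frac{\varpi}{\varpi(\theta^*)}-1\Big\}\phi_n+\frac{\varpi\mathcal R_n}{P_n(a)+\Lambda_n}.
\]
Let $\mathcal E_n$ be the integral over $\R^p$ of the modulus of this function times $1+\sqrt n|\theta-\theta^*|$. The first term on the right contributes $(1-w_n)o_p(1)$, or $(1-w_n)O_p(n^{-1/2})$ for a Lipschitz prior. Both $\Lambda_n/\epsilon_n^p$ and its reciprocal are $O_p(1)$. Therefore
\begin{equation}\label{eq:E}
\mathcal E_n\le(1-w_n)\{\gamma_n'+O_p(\beta_n)\}+O_p(n^{-1}),
\end{equation}
where $\gamma_n'=o_p(1)$ in general and $\gamma_n'=O_p(n^{-1/2}+n\epsilon_n^2)$ under the hypotheses of Theorem \ref{thm:rate}. Since $|\int f_n-1|\le\mathcal E_n$, normalizing $f_n$ changes it by at most $\mathcal E_n$ in $L^1$. Hence
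\begin{equation}\label{eq:TV}
\TV\{\Pi_n,\;w_n\Pi+(1-w_n)N_n\}\le\mathcal E_n .
\end{equation}

\emph{Theorem \ref{thm:bvm}.}
If $P_n(a)/\epsilon_n^p\pto0$, then $w_n\pto0$, and the choice $\tau=\epsilon_n^p$ gives $\beta_n\le n^{-p/4}+o(1)$. If the ratio tends to infinity in probability, then $w_n\pto1$, and $\beta_n\le1$. In both cases $\mathcal E_n\pto0$, and \eqref{eq:TV} gives the stated limit.

For necessity, note that $L_n\ge P_n(a)$ everywhere. Thus $\Pi_n\ge w_n\Pi/(1+\mathcal E_n)$ as measures, and $\mathcal E_n=O_p(1)$ by \eqref{eq:E}. The set $\{|\theta-\theta^*|>n^{-1/4}\}$ has probability $1-o_p(1)$ under $\Pi$ and $o_p(1)$ under $N_n$. So $\TV(\Pi_n,N_n)\pto0$ forces $w_n\pto0$, which is equivalent to $P_n(a)/\epsilon_n^p\pto0$. \qed

\medskip
\emph{Theorem \ref{thm:rate}.}
Equations \eqref{eq:E} and \eqref{eq:TV} prove \eqref{eq:mix}. Under a standard design, $\log P_n(a)$ is either constant or affine in $a$ with bounded coefficients. Also $H_n\ge cn$ by \eqref{eq:spread}. So \eqref{eq:subg} gives
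\[
\Pr\{|\log P_n(a)+H_n|>\delta H_n/2\}\le Ce^{-cn}.
\]
In the range \eqref{eq:rate}, the choice $\tau=e^{-(1-\delta/2)H_n}$ shows that $\beta_n\le Ce^{-cn}$, and likewise $w_n=O_p(e^{-cn})$. This proves \eqref{eq:rate}. If $\epsilon_n\le e^{-(1+\delta)H_n/p}$, then $P_n(a)/\epsilon_n^p\pto\infty$ and Theorem \ref{thm:bvm} applies.

For optimality of the rate, let $\Pi_n'$ be the posterior under the tilted prior, which is also Lipschitz. Put $S_+=\{h_1\ge1\}$ and $S_-=\{h_1\le0\}$. Since $d\Pi_n'/d\Pi_n\propto e^{h_1/\sqrt n}$,
\[
\frac{\Pi_n'(S_+)/\Pi_n'(S_-)}{\Pi_n(S_+)/\Pi_n(S_-)}\ge e^{1/\sqrt n}.
\]
We have $1/N_n(S_\pm)=O_p(1)$. If both posteriors were within $o_p(n^{-1/2})$ of $N_n$, the left side would be $1+o_p(n^{-1/2})$, a contradiction. \qed

\subsection{Proofs of the Corollaries}

\emph{Corollary \ref{cor:critical}.}
Taking $\tau=1/M_n$ gives $\beta_n\le n^{-p/4}(M_n\epsilon_n^p)^{-1/2}$. Also $1-w_n\le(M_n\Lambda_n)^{1/2}$. Hence $(1-w_n)\beta_n=O_p(n^{-p/4})$, and the first claim follows from \eqref{eq:E} and \eqref{eq:TV}. The second follows because $\TV(\Pi,N_n)\pto1$. \qed

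\medskip
\emph{Corollary \ref{cor:mean}.}
By the definition of $\mathcal E_n$, we have $\int f_n=1+O(\mathcal E_n)$ and
\[
\int(\theta-\theta^*)f_n\,d\theta=w_n(\bar\theta-\theta^*)+(1-w_n)(\mu_n-\theta^*)+O(\mathcal E_n/\sqrt n).
\]
Here $\mathcal E_n\pto0$ and $\mu_n-\theta^*=O_p(n^{-1/2})$. Dividing gives
\[
\widehat\theta_n-\mu_n=w_n\{\bar\theta-\theta^*+o_p(1)\}+O_p(\mathcal E_n/\sqrt n).
\]
Under the conditions of \eqref{eq:rate}, $\mathcal E_n=O_p(n^{-1/2})$ and $w_n=O_p(e^{-cn})$. \qed

\medskip
\emph{Corollary \ref{cor:smooth}.}
Choose $0<\delta<(1-\alpha)/2$. By \eqref{eq:mom}, for each $\theta$ the event
\[
|z_n-\bar z(\theta^*)|+|\tilde z_n(\theta)-\bar z(\theta)|\le n^{-1/2+\delta/2}
\]
fails with probability $O(n^{-l})$ for every $l$, uniformly in $\theta$. On this event, compare $G\{\tilde z_n(\theta)\}-G(z_n)$ with $\tilde s_n(\theta)-s_n$. If $|\theta-\theta^*|>n^{-1/2+\delta}$, the two identification conditions make both differences larger than $2\epsilon_n$ in supremum norm. Otherwise, Taylor's formula shows that they agree to within $Cn^{-1+2\delta}=o(\epsilon_n)$.

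The likelihood of $G(z_n)$ therefore lies between the likelihoods of $s_n$ at the tolerances $\epsilon_n\pm Cn^{-1+2\delta}$, up to an error with expected integral $O(n^{-l})$. At both tolerances $\beta_n\to0$. Lemma \ref{lem:lik} then shows that both bounding likelihoods are within $o_p(\epsilon_n^p)$ of $(2\epsilon_n)^p\phi_n/|\det R|$ in $L^1(\T)$. The same is true of the likelihood between them. Multiplying by the prior and normalizing, as in \eqref{eq:TV}, completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Form $p$ disjoint blocks $S_1,\dots,S_p$ of size $n'=\lfloor n/p\rfloor$, ignoring any remaining units. The model has constant effect $\theta_j\in[-1,1]$ in block $j$. Let all potential outcomes equal one, so that the model is correct with $\theta^*=0$. Write $\sigma_i=2a_i-1$ and $\tilde\sigma_i=2\tilde a_i-1$, and use the statistic $s_{nj}=(2/n')\sum_{i\in S_j}\sigma_iy_i$. Its replicate satisfies
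\[
\sqrt n\{\tilde s_{nj}(\theta)-\theta_j\}=\frac{\sqrt n}{n'}\sum_{i\in S_j}\tilde\sigma_i(2-\sigma_i\theta_j)=:Y_j(\theta).
\]
Suppose first that $\tilde a$ is uniform on $\{0,1\}^n$. Given $a$, the $Y_j(\theta)$ are then independent and centered, with bounded fourth moments. Their variances are
\[
v_j(\theta)=(n/n')(4-4\theta_j\bar\sigma_j+\theta_j^2)\ge1,
\]
where $\bar\sigma_j$ is the mean of $\sigma_i$ in block $j$. By the classical Berry--Esseen theorem, their joint distribution function is within $Cn^{-1/2}$ of the Gaussian one, uniformly in $a$ and $\theta$.

Now draw a list of $M=\lceil n^{3/2}\rceil$ independent uniform assignments, and let both $a$ and $\tilde a$ be uniformly chosen entries. Let $\mathcal D$ be the supremum over $\theta$ of the discrepancy between the laws of $Y(\theta)$ under the list and under uniform $\tilde a$. We measure discrepancy by the largest difference in distribution functions, first moments, and second moments.

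Given $a$ and its position, the other $M-1$ entries are independent and uniform. Their expected discrepancy is $O(M^{-1/2})$. For the moments, this holds because $Y(\theta)$ is affine in $\theta$ with coefficients of bounded fourth moment. For the distribution functions, the relevant sets are intersections of $p$ half-spaces in those $2p$ coefficients. They form a Vapnik--Chervonenkis class of bounded dimension, over which the expected maximal deviation of the empirical measure is $O(M^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The entry $a$ itself has weight $1/M$ and $|Y(\theta)|\le C\sqrt n$, so it adds at most $Cn/M\le Cn^{-1/2}$. Thus
\[
\E\Big(\mathcal D+\sum_j|\bar\sigma_j|\Big)\le Cn^{-1/2}.
\]
Fix a list for which the same bound holds conditionally, and let $P_n$ draw a uniformly chosen entry from it.

For this design, uniformly in $\theta$, we have $\sqrt n\{r_n(\theta)-\theta\}=O_p(n^{-1/2})$ and $V_n(\theta)=\mathrm{diag}\{p(4+\theta_j^2)\}+O_p(n^{-1/2})$. Also $s_n=O_p(n^{-1/2})$. Changing a nondegenerate Gaussian mean and covariance by $O(n^{-1/2})$ changes its distribution function by $O(n^{-1/2})$. Conditions (i)--(iii) follow, with $r(\theta)=\theta$.

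Finally, $L_n\ge P_n(a)\ge1/M$ everywhere, while (iii) gives $\sup_\theta L_n(\theta)=O_p(\eta^p+n^{-1/2})$. The posterior probability of the ball $\{|\theta|\le n^{-1/2}\log n\}$ is therefore
\[
O_p\big\{n^{(3-p)/2}(\eta^p+n^{-1/2})\log^pn\big\}=o_p(1)
\]
for $p\ge3$ and $\eta=n^{1/2-\alpha}$. The Gaussian approximation gives this ball probability $1-o_p(1)$, whether it is centered using $r_n$ or $r$. \qed

\end{document}
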